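# Cumulant contrasts, which orders suffice? A sampling inequality on sets of positive density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual information separates any independent sources of which at most one is Gaussian. A contrast built on cumulants misses the sources whose cumulants vanish at the orders it uses. For real variables with finite moments of all orders, we determine the sets of orders that miss no non-Gaussian source. The classification covers all sets whose even elements have a positive density, and holds modulo sets of density zero. The criterion is arithmetic: for every $q\ge2$, neither the multiples of $2q$ nor the other even orders may be negligible in the set. For such sets we prove a sampling inequality, uniform over all laws. It bounds the whole cumulant series by the variance and the selected terms, with an arbitrarily small loss in radius. The characteristic function is not assumed analytic. Versions of the Marcinkiewicz theorem, of the method of cumulants and of the identifiability theorem of independent component analysis (ICA) follow, each using the selected orders only.

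*Key words:* Cumulants; Contrast functions; Independent components; Marcinkiewicz theorem; Gap theorems; High-order statistics

## 1. Introduction

### 1.1. Problem description

After standardization, the noiseless ICA model reads

$$z=Qx, \tag{1.1}$$

where $Q$ is orthogonal and the components of $x$ are independent, centred and of unit variance. Comon [2] showed that mutual information identifies $Q$, up to signs and order, whenever at most one source is Gaussian. For computation he replaced it by

$$\psi_r(z)=\sum_i\kappa_r(z_i)^2, \tag{1.2}$$

where $\kappa_r$ is the cumulant of order $r$. As he pointed out, this discriminates less, because two sources with $\kappa_r=0$ cannot be separated.

No finite list of orders repairs this loss. We ask which infinite sets $R$ of orders do, and whether small cumulants on $R$ force all the others to be small.

The size of $R$ does not decide the matter. The orders congruent to $0$ or $2$ modulo $1000$ control every cumulant of every law. The orders not divisible by $1000$ all vanish, from the third on, for some non-Gaussian law.

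Throughout, random variables are real and have finite moments of all orders. Constants count as Gaussian.

### 1.2. Organization of the paper

The rest of this section reviews earlier work and describes two obstructions. Section 2 states the sampling inequality and its converse. Section 3 applies them to separation criteria, and Section 4 gives examples. The longer proofs are in the appendix.

### 1.3. Related works

The identifiability theory of [2] rests on two classical theorems. That of Marcinkiewicz [13] says that a law is Gaussian if all its cumulants of large order vanish. That of Cramér [3] allows one to discard the odd orders. Extensions of the first to zero-free entire characteristic functions of restricted growth are described in [6, 10].

The closest earlier work we know of is Fryntov's characterization of the Gaussian law by gaps in its cumulant sequence [8]. Its text was not available to us, and we claim no priority for the lacunary case of Corollary 5(i), where $R$ has density one. Chen, De and Servedio [1] bounded the gaps between non-zero cumulants under tail assumptions. Our sets $R$ may have an arbitrarily small positive density.

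Stable forms of the Marcinkiewicz theorem are due to Michelen and Sahasrabudhe [14] and to Eremenko and Fryntov [6]. They assume analyticity and a zero-free region, whereas both are conclusions here. Janson's central limit criterion [9] uses all large orders, and the Statulevičius condition [16] bounds every cumulant.

Several of our tools are adapted from elsewhere:

- Lemma 12 is a finite form of the Fabry–Pólya gap argument [5, 15].
- Lemma 13 uses a weak-type estimate of the Boole–Loomis kind [11].
- Positivity is used to make the quadratic term dominate, as in [6, 14].
- Appendix A.3 uses Pólya peaks, and Appendix A.5 the cube argument of [17].

Theorem 9 is related to the Skolem–Mahler–Lech theorem and to the theorems of Szegő and Duffin–Schaeffer [4]. It assumes neither a recurrence nor bounded coefficients.

### 1.4. Applications

In source separation, the results identify cumulant criteria that discriminate as well as mutual information, for sources with finite moments (Theorem 10). They also give a bound on crosstalk that does not depend on the number of sources (Theorem 11). In probability, they reduce the set of orders to be estimated in proving a central limit theorem or a Berry–Esseen bound (Corollaries 5 and 6).

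### 1.5. Preliminary observations

The *density* of a set $A$ of positive integers is $\lim |A\cap[1,n]|/n$, when the limit exists. Upper and lower densities are defined with $\limsup$ and $\liminf$. To a set of orders $R\subset\{3,4,\dots\}$ we attach

$$E=\{n:2n\in R\}.$$

**DEFINITION 1.** The set $R$ is *detecting* if every variable with $\kappa_r=0$ for all $r\in R$ is Gaussian.

**PROPERTY 2.** *For every $q\ge2$ there are two symmetric non-Gaussian laws such that, for $n\ge2$:*

*(A) the first has $\kappa_{2n}=0$ exactly when $q$ does not divide $n$;*

*(B) the second has $\kappa_{2n}=0$ exactly when $q$ divides $n$.*

They are constructed in Appendix A.8. Laws of type (A) are the familiar Hermite perturbations of a Gaussian. For $q=2$, type (B) is related to van Dantzig's equation $\varphi(t)\varphi(it)=1$ [12]. The next definition excludes both types.

**DEFINITION 3.** The set $R$ is *admissible* if

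(a) $E$ contains a set of positive density;

(b) $E\cap q\mathbb N$ has positive upper density for every $q\ge2$;

(c) $E\setminus q\mathbb N$ is infinite for every $q\ge2$.

## 2. Statements related to cumulant sequences

### 2.1. The sampling inequality

**THEOREM 4.** *Let $R$ be admissible and $\theta>1$. There is a constant $C=C(R,\theta)$ such that, for every real variable with finite moments and every $t>0$,*

$$\sum_{r\ge2}\frac{|\kappa_r|}{r!}\,t^r\;\le\;C\Big(\kappa_2t^2+\sum_{r\in R}\frac{|\kappa_r|}{r!}\,(\theta t)^r\Big). \tag{2.1}$$

Either side may be infinite. The theorem asserts in particular that convergence on the right implies convergence on the left. The proof occupies Appendices A.1–A.7.

**COROLLARY 5.** *Let $R$ be admissible.*

*(i) $R$ is detecting.*

*(ii) Let $x$ be centred, of unit variance, with $|\kappa_r|\le r!\,\Delta^{2-r}$ for all $r\in R$. Then for every $\theta>1$,*

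$$|\kappa_r|\le C(R,\theta)\,r!\,(\Delta/\theta)^{2-r}\quad\text{for all }r\ge3.$$

*The characteristic function $\varphi$ of $x$ is therefore analytic and zero-free in the disc of radius $\Delta$. The Kolmogorov distance from $x$ to the standard Gaussian is at most $C(R)/\Delta$.*

**COROLLARY 6.** *Let $R$ be admissible, and let $x_1,x_2,\dots$ be centred variables of unit variance with finite moments. If $\kappa_r(x_m)\to0$ for each $r\in R$, then $x_m$ converges in law to the standard Gaussian.*

### 2.2. Necessity of the conditions

Call $R'\subset R$ a *full subset* of $R$ if $R\setminus R'$ has density zero.

**THEOREM 7.** *Suppose that $E$ has a positive density. The following are equivalent:*

*(i) For every $q\ge2$, neither $E\cap q\mathbb N$ nor $E\setminus q\mathbb N$ has density zero.*

*(ii) The conclusion of Theorem 4 holds for every full subset of $R$.*

*(iii) Every full subset of $R$ is detecting.*

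*If $E$ consists of the integers $n\ge2$ in certain residue classes to a fixed modulus, it is enough to require (ii) or (iii) for $R$ itself.*

Under (i), every full subset is admissible, so Theorem 4 gives (ii). Letting $t\to\infty$ in (2.1) gives (iii). If (i) fails, delete the offending set of density zero. One of the laws of Property 2 then has no non-zero cumulant on what remains. In the periodic case the deleted set is empty.

**PROPERTY 8.** *Theorem 4 becomes false if condition (a) is replaced by the condition that $E$ has positive lower density.*

### 2.3. A theorem on power series

The main difficulty is that the characteristic function may have infinitely many zeros on the circle of convergence of the cumulant series. The next result deals with this case.

**THEOREM 9.** *Let $f(w)=\sum c_nw^n$ be holomorphic in the unit disc. Suppose that $f$ extends meromorphically, with simple poles only, across every point of the unit circle other than $1$. If $c_n\to0$ along a set of positive upper density, then only finitely many of these poles lie on the circle.*

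## 3. Optimization criteria

### 3.1. Discriminating contrasts

Let $\Omega_r$ be the sum of the squares of all entries of the order-$r$ cumulant tensor of $z$. It does not depend on $Q$ [2, (3.10)], so $\Omega_r=\psi_r(x)$. Define

$$\Psi_R(z)=\sum_{r\in R}2^{-r}\frac{\psi_r(z)}{1+\Omega_r}.$$

**THEOREM 10.** *Let $R$ be admissible. In model (1.1), let the sources have finite moments, at most one being Gaussian. Then $\Psi_R(z)\le\Psi_R(x)$, and the following are equivalent:*

*(i) For all $r\in R$ and $i\ne k$, the order-$r$ cumulants $\mathrm{cum}(z_i,\dots,z_i,z_k)$ and $\mathrm{cum}(z_i,\dots,z_i,z_k,z_k)$ vanish.*

*(ii) $\Psi_R(z)=\Psi_R(x)$.*

*(iii) $Q$ is a signed permutation.*

If $R$ is not detecting, two standardized independent copies of an undetected law satisfy (i) and (ii) for every $Q$. Hence Theorem 7 also classifies, within its scope, the criteria $\Psi_R$ that separate all non-Gaussian sources.

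### 3.2. Finite criteria

**THEOREM 11.** *Let $R$ be admissible and $\varepsilon>0$. There are a finite set $R_0\subset R$ and a constant $C$, depending only on $R$ and $\varepsilon$, such that in model (1.1), in any dimension and for sources with finite moments,*

$$\sum_{j\in\mathcal J}\big(1-\max_iQ_{ij}^2\big)\le C\sum_{r\in R_0}\big(\Omega_r-\psi_r(z)\big).$$

*Here $\mathcal J$ indexes the sources at Kolmogorov distance at least $\varepsilon$ from the standard Gaussian.*

## 4. Examples

In the table, $m\ge2$. The positive entries are admissible, and the negative ones follow from Property 2.

| Orders $r\ge3$ retained | Detecting, and (2.1) holds |
|---|---|
| $r\equiv0$ or $2\pmod{2m}$ | yes |
| $r$ not divisible by $2m$ | no |
| multiples of 4 | no |
| multiples of 6 | no |
| multiples of 4 together with multiples of 6 | yes |
| $2\lfloor\alpha n\rfloor$, $n\ge1$, with $\alpha>2$ irrational | yes |
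| each order kept independently with probability $p>0$ | almost surely |

## 5. Conclusions

Among sets of even orders with a positive density, and modulo sets of density zero, the two obstructions of Property 2 are the only ones. When both are absent, the selected cumulants and the variance control all the other cumulants, uniformly over laws with finite moments. The associated contrast then separates every such family of sources that mutual information separates.

These results concern exact cumulants, and our proofs do not give explicit constants. We have not treated sets of density zero or estimation from samples. The convergence conjecture for the pairwise algorithm in [2, Section 4.2] is not addressed.

## 6. Appendix A

In A.1–A.7 the variable $x$ is scalar, centred and non-constant. Let $X=x-x'$, where $x'$ is an independent copy, and define the formal series

$$a(w)=\sum_{n\ge0}a_nw^n,\quad a_n=\frac{\mathbb EX^{2n}}{(2n)!},\qquad k(w)=\log a(w)=\sum_{n\ge1}k_nw^n.$$

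Then $k_n=2\kappa_{2n}/(2n)!$. Let $\rho$ be the radius of convergence of $k$. It is zero exactly when that of $a$ is zero.

If $\rho>0$, the series $a=e^k$ converges for $|w|<\rho$. Hence $a(z^2)=\mathbb Ee^{zX}$ extends holomorphically to $|\mathrm{Re}\,z|<\sqrt\rho$, and

$$\mathrm{Re}\,k(z^2)\le k\big((\mathrm{Re}\,z)^2\big),\qquad|z|^2<\rho. \tag{A.1}$$

By condition (a) there is $\delta\in(0,1]$ such that, for every $\epsilon>0$,

$$|E\cap[N,(1+\epsilon)N]|\ge\delta\epsilon N\quad\text{for all large }N. \tag{A.2}$$

The Taylor coefficients at $0$ of a function $g$ are written $g_n$.

### A.1. Polynomial approximation of coefficients

Let $F$ be a set of integers in an interval $I$ of length $L$, and let $p$ be a polynomial of degree $d<|F|$. Lagrange's formula gives

$$\max_I|p|\le\sum_{i=0}^d\frac{L^d}{i!\,(d-i)!}\,\max_F|p|\le e^{2L}\max_F|p|. \tag{A.3}$$

For $0<\mu\le1$ put $\eta(\mu)=\frac12e^{-5/\mu}$. For $0<3\epsilon\le\eta$ put

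$$D(\eta,\epsilon)=\{|w|\le e^{-\epsilon}\}\cup\{|w|\le e^{3\epsilon},\ |\arg w|\ge\eta\}.$$

**LEMMA 12.** *Let $\eta\le\eta(\mu)$. Let $g$ be holomorphic near $D(\eta,\epsilon)$ and bounded by $G$ on it.*

*(i) For all $N,L>0$ there is a polynomial $p$ of degree $<\mu L$ such that*

$$|g_n-p(n)|\le G\big(e^{\epsilon N-4L}+e^{-3\epsilon N}\big),\qquad N\le n\le N+L.$$

*(ii) If $F$ is a set of at least $\mu\epsilon N$ integers in $[N,(1+\epsilon)N]$, then every $n$ in this interval satisfies*

$$|g_n|\le4Ge^{-\epsilon N}+e^{2\epsilon N}\max_{m\in F}|g_m|. \tag{A.4}$$

*Proof.* Write $g_n$ as a Cauchy integral over the boundary of $D(\eta,\epsilon)$. The outer arc contributes at most $Ge^{-3\epsilon N}$. On the rest of the boundary, $w=e^\zeta$ with $|\zeta|\le2\eta$ and $|e^{-N\zeta}|\le e^{\epsilon N}$, and $\zeta$ follows a path of length less than $2\pi$.

On that part, replace $e^{-(n-N)\zeta}$ by its Taylor terms of order $<\mu L$. The error in this factor is at most

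$$\sum_{m\ge\mu L}\frac{(2\eta L)^m}{m!}\le(2\eta)^{\mu L}e^L\le e^{-4L}.$$

This proves (i). For (ii) take $L=\epsilon N$, so that the bound in (i) is $2Ge^{-3L}$, and apply (A.3). □

### A.2. The inequality inside the disc of convergence

We prove that for $\theta>1$ there is $C=C(E,\theta)$ such that, whenever $0<\theta s\le\rho$,

$$\max_n|k_n|s^n\le C\max\Big(k_1s,\ \sup_{n\in E}|k_n|(\theta s)^n\Big). \tag{A.5}$$

Let $\eta=\eta(\delta)$. Choose $\epsilon>0$ with $3\epsilon\le\eta$, $e^{4\epsilon}\le\theta$ and $e^{4\epsilon}\cos^2(\eta/2)\le1$, and put $D=D(\eta,\epsilon)$. Then

$$z^2\in D\ \Longrightarrow\ (\mathrm{Re}\,z)^2\le e^{-\epsilon}. \tag{A.6}$$

Let $m$ be the left side of (A.5), attained at $n=N$, and put $g(w)=k(sw)/m$. Thus $|g_n|\le1=|g_N|$. Consider the convex domain

$$U=\{|z|^2<e^{4\epsilon},\ (\mathrm{Re}\,z)^2<e^{-\epsilon/2}\}.$$

By (A.1), $\mathrm{Re}\,g(z^2)\le\sum_{n\ge1} e^{-n\epsilon/2}\le2/\epsilon$ on $U$. Also $g(0)=0$, and $\{z:z^2\in D\}$ is a compact subset of $U$. The Borel–Carathéodory inequality, transported to $U$ by a conformal map, gives $|g|\le G$ on $D$. The bound $G$ depends only on $\eta$ and $\epsilon$.

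Choose $N_0$ beyond which (A.2) holds and $4Ge^{-\epsilon N}\le\frac12$. If $N\ge N_0$, then (A.4) yields $n\in E$, $n\ge N$, with

$$\tfrac12\le e^{2\epsilon N}|g_n|\le\theta^n|g_n|.$$

This gives (A.5).

If $N<N_0$, it suffices to bound $g_1$ below by a positive constant depending only on $N_0$. Suppose this is impossible. A sequence of such functions then converges in the unit disc to some $h\ne0$ that has $h_0=h_1=0$ and satisfies (A.1). Let $h_l$, $l\ge2$, be its first non-zero coefficient. Letting $z\to0$ along the ray of angle $\vartheta$ gives

$$h_l(\cos2l\vartheta-\cos^{2l}\vartheta)\le0.$$

The bracket is negative at $\vartheta=\pi/2l$ and positive at $\vartheta=\pi/l$, a contradiction. □

### A.3. Divergent cumulant series

We prove that *if $|k_n|\le B^n$ on $E$ for some $B$, then $\rho>0$.*

Suppose $\rho=0$. Then $u_n=n^{-1}\log a_n$ is unbounded above. Put $v_n=u_n+10/\sqrt n$, and call $n$ a *record* if $v_j\le v_n$ for all $j\le n$. We first show that

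$$k_n\ge a_n/2\quad\text{at every record.} \tag{A.7}$$

Let $A_j=\exp(jv_n-10\sqrt j)$. Then $a_j\le A_j$ for $j\le n$, with equality at $j=n$. For $i\le j/2$ we have $\sqrt j-\sqrt{j-i}\le\sqrt i/2$, so

$$\sum_{0<i<j}A_iA_{j-i}\le2A_j\sum_{i\ge1}e^{-5\sqrt i}\le A_j/4.$$

The recursion $k_j=a_j-\sum_{0<i<j}(i/j)k_ia_{j-i}$ now gives $|k_j-a_j|\le A_j/2$ for $j\le n$, by induction. This proves (A.7).

Take $\epsilon$ and $D$ from A.2 with $\theta=2$. Define $\beta\in(0,1/6)$ by $200^{2\beta}=e^{\epsilon/2}$.

*Case 1: $v_n-\beta\log n$ is unbounded above.* There are arbitrarily large $N$ at which this sequence exceeds all its earlier values. Such $N$ are records, and $u_N\to\infty$ along them. Put $d_n=n(n-1)(u_n-u_{n-1})$. Then $d_N\ge\beta(N-1)$.

The Cauchy–Schwarz inequality for moments gives

$$d_{n+1}-d_n=n\log\frac{a_{n+1}a_{n-1}}{a_n^2}\ge-n\log\frac{(2n+2)(2n+1)}{2n(2n-1)}\ge-3.$$

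So for large $N$ and $N\le n\le(1+\beta/10)N$ we have $d_n\ge\beta n/2$, whence $u_n-u_{n-1}\ge\beta/2n$. Therefore $v$ increases on this interval, and all its integers are records. By (A.2) one of them lies in $E$. There (A.7) gives $B^n\ge\frac12e^{nu_N}$, which is false for large $N$.

*Case 2: $v_n-\beta\log n$ is bounded above.* Take a large record $N'$, and let $N$ maximize $v_n-2\beta\log n$ over $n\ge N'$. Then $N$ is a record. Put $s=e^{-v_N}$ and $b_n=a_ns^n$. As $N'\to\infty$ we have $s\to0$. Moreover,

$$b_n\le\max(1,n/N)^{2\beta n},\qquad k_Ns^N\ge\tfrac12e^{-10\sqrt N}. \tag{A.8}$$

Let $Y=\sqrt sX$ when $\sqrt s|X|\le100N$, and $Y=0$ otherwise. Put $\tilde b_n=\mathbb EY^{2n}/(2n)!\le b_n$. Then $\tilde b_n\le e^{\epsilon n/2}$ for all $n$. This follows from (A.8) when $n\le200N$, and from $\tilde b_n\le(100eN/2n)^{2n}$ otherwise.

Each fixed $b_n$, $n\ge1$, tends to $0$. By (A.6), Taylor's formula and dominated convergence, uniformly for $z^2\in D$,

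$$|\mathbb Ee^{zY}-1|\le|z|^2\,\mathbb E\big[Y^2\cosh(e^{-\epsilon/2}Y)\big]=|z|^2\sum_{n\ge1}2n(2n-1)\tilde b_ne^{-\epsilon(n-1)}\to0.$$

So for large $N$ the function $g(w)=\log\sum\tilde b_nw^n$ is holomorphic near $D$ and bounded by $1$ on it.

For $n\le2N$, Markov's inequality and (A.8) give

$$0\le b_n-\tilde b_n\le(100N)^{2n-6N}\frac{(6N)!}{(2n)!}\,b_{3N}\le0.06^{2N}3^N\le0.011^N.$$

For large $N$, the sums $\sum_{n=1}^{2N}b_nw^n$ and $\sum_{n=1}^{2N}\tilde b_nw^n$ are bounded by $\frac12$ on $|w|\le\frac12$. They differ there by at most $0.011^N$. Add $1$ to each, take logarithms and apply Cauchy's estimate. This yields

$$|g_n-k_ns^n|\le2\cdot0.044^N\le e^{-N},\qquad n\le2N.$$

In particular $|g_n|\le2e^{-N}$ on $E\cap[N,2N]$ once $Bs\le1/e$. Now (A.2), (A.4) and (A.8) give

$$\tfrac12e^{-10\sqrt N}-e^{-N}\le4e^{-\epsilon N}+2e^{(2\epsilon-1)N},$$

which is false for large $N$. □

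### A.4. Approximation on short intervals

**LEMMA 13.** *Let $p$ be a complex polynomial of degree at most $d$, and let $H,t>0$. For all real $u$ outside a set of measure at most $3\pi d/t$,*

$$|p(u+w)|\le e^{4tH}|p(u)|\quad\text{for all complex }w\text{ with }|w|\le H.$$

*Proof.* We may assume $\deg p=d\ge1$. Reflect the zeros of $p$ into the closed lower half-plane, obtaining $p^*$ with zeros $z_j$. Then $|p^*|=|p|$ on the real line, and $|p(u+iy)|\le|p^*(u+iH)|$ for $|y|\le H$.

Let $\chi(z)=\sum_j i/(z-z_j)$. In the upper half-plane, $\mathrm{Re}\,\chi=\partial_y\log|p^*|$ is positive and has integral $\pi d$ on each horizontal line. By Markov's inequality, $|p^*(u+iH)|\le e^{tH}|p(u)|$ outside a set of measure $\pi d/t$.

The rational function $\chi/(\chi+t)$ has positive real part in the upper half-plane and is asymptotic to $id/(tz)$ at infinity. Its real part therefore has integral $\pi d/t$ on $\mathrm{Im}\,z=H$. This real part is at least $\frac12$ where $|\chi|\ge t$. So $|\chi(u+iH)|\le t$ outside a set of measure $2\pi d/t$.

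Take $u$ outside both sets, $z=u+iH$, and $v\in[-H,H]$. Since $|z+v-z_j|\ge|z-z_j|/2$,

$$|\chi(z+v)-\chi(z)|\le\sum_j\frac{2H}{|z-z_j|^2}\le2\,\mathrm{Re}\,\chi(z)\le2t.$$

Hence $|\chi|\le3t$ on this segment, and $|p^*(z+v)|\le e^{3tH}|p^*(z)|$. The lemma follows. □

Now let $f$ be as in Theorem 9, with $c_n\to0$ along a set $Z$. Let $\Lambda$ be the set of $\lambda\ne1$ on the unit circle such that $1/\lambda$ is a pole. Write the principal part there as $\alpha_\lambda/(1-\lambda w)$. The sets $\Lambda(\eta)=\{\lambda\in\Lambda:|\arg\lambda|\ge\eta\}$ are finite.

**LEMMA 14.** *Let $0<\mu\le1$, and let $\eta$ be small enough in terms of $\mu$ alone. Let the integer $L$ be large, and then let $N$ be large. Among the integers $n\in[N,2N)$ with $|Z\cap[n,n+L)|\ge\mu L$, all but at most $\mu N$ admit a polynomial $p_n$ of degree $<\mu L$ such that*

$$\Big|c_{n+j}-\sum_{\lambda\in\Lambda(\eta)}\alpha_\lambda\lambda^{n+j}-p_n(j)\Big|\le e^{-4L},\qquad0\le j<L. \tag{A.9}$$

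*Proof.* Put $A=e^{12/\mu}$ and $\nu=\mu/(6\pi A)$, and let $\eta\le\eta(\nu)$. The function

$$g=f-\sum_{\lambda\in\Lambda(\eta)}\frac{\alpha_\lambda}{1-\lambda w}$$

is holomorphic near $D(\eta,\epsilon)$ for small $\epsilon$. Lemma 12(i) gives a polynomial $p$ of degree $<2\nu N$ with $g_n-p(n)\to0$ uniformly on $[N,3N]$ as $N\to\infty$. The $g_n$ are bounded on $Z$. So $|p|\le B$ on $Z\cap[N,3N]$, with $B$ independent of $L$ and $N$.

Apply Lemma 13 with $H=AL$ and $t=1/A$. For all but at most $\mu N$ integers $n$, the interval $(n,n+1)$ contains a point $u$ such that $|p(u+w)|\le e^{4L}|p(u)|$ for $|w|\le AL$.

Let $\tilde p$ consist of the Taylor terms of $p$ at $u$ of order $<\mu L$. Cauchy's estimates give $|p-\tilde p|\le2e^{-8L}|p(u)|$ on $[n,n+L]$. If $|Z\cap[n,n+L)|\ge\mu L$, then (A.3) yields

$$|p(u)|=|\tilde p(u)|\le e^{2L}\big(B+2e^{-8L}|p(u)|\big).$$

Thus $|p(u)|\le2Be^{2L}$, and $|p-\tilde p|\le4Be^{-6L}$ on $[n,n+L]$. Take $p_n(j)=\tilde p(n+j)$. □

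### A.5. Proof of Theorem 9

We shall combine translates of $(c_n)$ so as to cancel the poles far from $1$ while keeping one pole near $1$. The combination will turn out too small to contain that pole.

We use the following overlap principle. Fix $0<y\le1$ and $m=\lceil2/y\rceil$ distinct integers. If $N$ is large and $Y\subset[N,2N)$ has at least $yN$ elements, then some positive difference $h$ of these integers satisfies

$$|Y\cap(Y-h)|\ge y^2N/3. \tag{A.10}$$

Indeed, the union of the $m$ translates of $Y$ has at most $N+O(1)$ elements. By Bonferroni's inequality, two of them share at least $(my-1-o(1))N/\binom m2\ge(y^2/2-o(1))N$ elements.

Suppose now that $\Lambda$ is infinite.

*Step 1: removal of rational relations.* There is $y>0$ such that $|Z\cap[N,2N)|\ge yN$ for infinitely many $N$. Put $\gamma=y^2/3$ and $\mu_0=\gamma/8$. Let $\eta_0$ correspond to $\mu_0$ in Lemma 14, and put $\Lambda_0=\Lambda(\eta_0)$.

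Let $q$ be a common multiple of the orders of those ratios of elements of $\Lambda_0$ that are roots of unity. By (A.10), some fixed multiple $h$ of $q$ satisfies $|Z\cap(Z-h)\cap[N,2N)|\ge\gamma N$ for infinitely many $N$. Since $\Lambda$ is infinite, we may choose $\xi\in\Lambda$ with $\xi^h\ne\lambda^h$ for all $\lambda\in\Lambda_0$.

If $\xi/\lambda'$ is a root of unity for some $\lambda'\in\Lambda_0$, replace $c_n$ by $c_{n+h}-\lambda'^hc_n$, and $Z$ by $Z\cap(Z-h)$. This preserves the hypotheses and multiplies $\alpha_\lambda$ by $\lambda^h-\lambda'^h$. It keeps $\xi$ and removes every $\lambda\in\Lambda_0$ for which $\xi/\lambda$ is a root of unity.

We may therefore assume that $\Lambda_0=\{\lambda_1,\dots,\lambda_J\}$, that no $\xi/\lambda_i$ is a root of unity, and that $|Z\cap[N,2N)|\ge\gamma N$ for infinitely many $N$. Only such $N$ are considered below.

*Step 2: a common set of near-zeros.* Let $0<\mu_1\le\mu_0$, and put $\omega=3\mu_1\log(e/2\mu_1)$. Let $\eta_1\le\eta_0$ correspond to $\mu_1$ in Lemma 14, with $\xi\in\Lambda_1=\Lambda(\eta_1)$. Take $L$ large and then $N$ large.

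Put $F_n=\{0\le j<L:n+j\in Z\}$. By double counting, at least $(\gamma-\mu_0)N-L$ integers $n\in[N,2N)$ have $|F_n|\ge\mu_0L$. At least $\gamma N/2$ of them also satisfy (A.9) for both $(\mu_0,\eta_0)$ and $(\mu_1,\eta_1)$. Call these $n$ *good*.

Let $V\subset\mathbb C^L$ be spanned by the polynomials of degree $<\mu_1L$ and the sequences $(\lambda^j)$, $\lambda\in\Lambda_1$. Then $\dim V\le2\mu_1L$. For good $n$, the vector $(c_{n+j})_j$ is within $e^{-4L}$ of $V$ in the maximum norm.

The evaluations at the points of $F_n$ are linear forms on $V$. Choose among them a basis of their span whose determinant has the largest modulus, and let $S_n\subset F_n$ index it. By Cramer's rule,

$$\max_{F_n}|v|\le L\max_{S_n}|v|\quad\text{for all }v\in V.$$

There are at most $(e/2\mu_1)^{2\mu_1L}$ possible sets $S_n$. So $S_n$ is constant on a set $Y_0$ of at least $e^{-\omega L}N$ good integers. Let $F$ be $F_n$ for one fixed member of $Y_0$. Since $|c_m|\le e^{-4L}$ for large $m\in Z$, we obtain

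$$|c_{n+j}|\le3Le^{-4L}\qquad(n\in Y_0,\ j\in F). \tag{A.11}$$

*Step 3: a cube of translates.* Put $y_0=e^{-\omega L}$ and $y_i=y_{i-1}^2/3$. The powers of $\xi/\lambda_i$ are dense in the circle. So we can fix, independently of $N$, a family of $\lceil2/y_{i-1}\rceil$ exponents whose powers are at mutual distance at least $y_{i-1}$.

Successive applications of (A.10) give $h_1,\dots,h_J>0$ and sets $Y_i=Y_{i-1}\cap(Y_{i-1}-h_i)$ such that

$$|Y_i|\ge y_iN,\qquad|\xi^{h_i}-\lambda_i^{h_i}|\ge y_{i-1}.$$

The polynomial $\Pi(w)=\prod_i(w^{h_i}-\lambda_i^{h_i})$ vanishes on $\Lambda_0$, and

$$|\Pi(\xi)|\ge(y_0/3)^{2^J}. \tag{A.12}$$

Let $\sigma$ be the forward shift on sequences. Take $n\in Y_J$ and put $d_j=(\Pi(\sigma)c)_{n+j}$ for $0\le j<L$. This vector is a combination, with coefficients of modulus one, of $2^J$ vectors $(c_{n'+j})_j$ with $n'\in Y_0$.

*Step 4: the contradiction.* By (A.9) for $\mu_0$, the vector $d$ is within $2^Je^{-4L}$ of a polynomial of degree $<\mu_0L\le|F|$. Then (A.11) and (A.3) give $|d_j|\le e^{-L}$ for all $0\le j<L$, provided $L$ is large.

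By (A.9) for $\mu_1$, the vector $d$ is also within $2^Je^{-4L}$ of the sum of $\sum_{\lambda\in\Lambda_1}\alpha_\lambda\Pi(\lambda)\lambda^{n+j}$ and a polynomial of degree $<l=\lceil\mu_1L\rceil$. Apply the operator

$$(\sigma-1)^l\prod_{\lambda\in\Lambda_1\setminus\{\xi\}}(\sigma-\lambda),$$

whose degree is less than $L$, and evaluate at $j=0$. Of the main terms only that of $\xi$ survives, so

$$|\Pi(\xi)|\,|\xi-1|^l\le C\,2^le^{-L},$$

with $C$ independent of $L$ and $N$. Insert (A.12), take logarithms, divide by $L$ and let $L\to\infty$. We find

$$1\le2^J\omega+\mu_1\log\frac2{|\xi-1|}.$$

Both $J$ and $\xi$ were fixed before $\mu_1$, so the right side tends to $0$ with $\mu_1$. This is a contradiction. □

### A.6. The radius of convergence can be read on $E$

We prove that *if $R$ is admissible and $0<\rho<\infty$, then $\limsup_{n\in E}|k_n|^{1/n}=1/\rho$.*

Rescale so that $\rho=1$, and suppose the claim fails. Put $f(w)=wk'(w)=\sum c_nw^n$. Then $|c_n|\le e^{-\tau n}$ for some $\tau>0$ and all large $n\in E$.

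The function $a$ is holomorphic on the region $|\mathrm{Re}\sqrt w|<1$, which contains the closed unit disc except the point $1$. So $f=wa'/a$ satisfies the hypotheses of Theorem 9, and $\Lambda$ has a finite number $J$ of elements. Moreover $\alpha_\lambda=-m_\lambda$, where $m_\lambda\ge1$ is the multiplicity of $1/\lambda$ as a zero of $a$.

*The point $1$ is at worst a pole.* Fix an integer $l>4(J+1)/\delta$. For each $T\subset\{0,\dots,l-1\}$ with $J+1$ elements, choose a non-zero polynomial $P_T$, with exponents in $T$, that vanishes at the $J$ points $1/\lambda$. Put $\delta'=2^{-l-1}\delta$. Choose $\epsilon\le\tau/3$ so small that every $P_Tf$ is holomorphic near $D(\eta(\delta'),\epsilon)$.

Let $N$ be large. By (A.2) and double counting, at least $\delta\epsilon N/2$ integers $n\in[N,(1+\epsilon)N]$ have $|E\cap(n-l,n]|>J$. So for some $T$, at least $\delta'\epsilon N$ of them satisfy $n-T\subset E$. At those indices the coefficients of $P_Tf$ are $O(e^{-\tau N})$. By (A.4), its coefficients are $O(e^{-\epsilon N})$ on the whole interval.

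Let $P=\prod_TP_T$. Whichever $T$ occurs, the coefficient of $Pf$ of index $N+\deg P$ is $O(e^{-\epsilon N})$. Hence $f$ is meromorphic for $|w|<e^\epsilon$, and

$$c_n=b(n)-\sum_{\lambda\in\Lambda}m_\lambda\lambda^n+o(1), \tag{A.13}$$

where the polynomial $b$ comes from the principal part at $1$. It is bounded on $E$, so it is a constant.

*The arithmetic step.* Let $\Gamma$ be the closed subgroup of the $J$-torus generated by $(\lambda)_{\lambda\in\Lambda}$. Its identity component $\Gamma_0$ is a torus of finite index $q$. The points $(\lambda^n)_\lambda$ with $q\mid n$ are equidistributed in $\Gamma_0$. Put $\Phi(\zeta)=b-\sum m_\lambda\zeta_\lambda$.

Suppose $\Phi$ is not identically zero on $\Gamma_0$. Then its zero set there has Haar measure zero, and (A.13) forces $E\cap q\mathbb N$ to have density zero. This contradicts (b), or (a) if $q=1$. So $\Phi$ vanishes on $\Gamma_0$. Evaluation at the identity gives $b=\sum m_\lambda$, whence

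$$\mathrm{Re}\,\Phi(\zeta)=\sum m_\lambda(1-\mathrm{Re}\,\zeta_\lambda).$$

This vanishes only at the identity. Thus $\Gamma_0$ is trivial and $\Gamma$ is cyclic of order $q$.

If $q\ge2$, then $c_n$ stays away from $0$ for large $n$ not divisible by $q$, contrary to (c). If $q=1$, then $\Lambda$ is empty and $b=0$. In that case $f$ has no singularity on the unit circle, contrary to $\rho=1$. □

### A.7. Proof of Theorem 4

Let $\mathcal B$ be the bracket on the right of (2.1), which we may assume finite. Then $|k_n|(\theta t)^{2n}\le2\mathcal B$ on $E$. By A.3 and A.6, $\rho\ge\theta^2t^2$.

Apply (A.5) with $s=\theta t^2$. Since $k_1=\kappa_2$, we get $|k_n|s^n\le C\mathcal B$ for all $n$. With $u=\theta^{1/4}t$, summation gives $k(u^2)\le C'\mathcal B$.

Let $M(z)=\mathbb Ee^{zx}$. For real $|v|<\sqrt\rho$ we have $M(v)M(-v)=e^{k(v^2)}$, and both factors are at least $1$ by Jensen's inequality. So $M$ is holomorphic for $|z|<\sqrt\rho$. The identity extends to this disc and shows that $M$ has no zero there. For $|z|\le u$,

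$$\mathrm{Re}\log M(z)\le\log M(\mathrm{Re}\,z)\le k(u^2).$$

Carathéodory's coefficient inequality gives $|\kappa_r|u^r/r!\le2k(u^2)$ for every $r$, even or odd. Multiply by $\theta^{-r/4}$ and sum. □

### A.8. Proofs of Properties 2 and 8

Let $\phi$ be the standard Gaussian density.

*Type (A).* The Hermite polynomial $h_{2q}$ is bounded below, so $\phi(1+ch_{2q})$ is a density for small $c>0$. Its moment generating function is $e^{z^2/2}(1+cz^{2q})$. Taking the logarithm gives the claim.

*Type (B).* Put $b=2-2\cos(2\pi/q)$ and $w=z^2/400$. The density $p(u)=5(1+20|u|)e^{-20|u|}$ has moment generating function $(1-w)^{-2}$. We check that $\phi+(b/400)\,\phi''*p$ is positive.

For $|u|\le3$ this follows from $\phi''\ge-\phi(0)$ and $b/400\le0.01<e^{-9/2}$. Next, $\phi''$ is negative only on $(-1,1)$, where its integral exceeds $-0.49$, and its integral over $[2,3]$ exceeds $0.09$. For $u\ge3$ we have $p(u-2)\ge\frac12e^{20}p(u-1)$, so

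$$(\phi''*p)(u)\ge0.09\,p(u-2)-0.49\,p(u-1)>0.$$

By symmetry we have a probability density. Its cumulant generating function is

$$\frac{z^2}2+\log\Big(1+\frac{bw}{(1-w)^2}\Big)=\frac{z^2}2+\sum_{n\ge1}\frac{2-2\cos(2\pi n/q)}n\,w^n,$$

as required.

*Property 8.* Let $N_j=16^j$ for $j\ge1$, and let $R$ consist of the orders outside $\bigcup_j[N_j/2,2N_j]$. Then $E$ has positive lower density and satisfies (b) and (c). Take the compound Poisson law with Lévy measure $\sum_je^{-N_j}\delta_{N_j}$, for which $\kappa_r=\sum_je^{-N_j}N_j^r$.

At $t=1$ the left side of (2.1) is infinite. The sum on the right is at most

$$\sum_je^{(\theta-1)N_j}\,\mathbb P\{\mathrm{Poisson}(\theta N_j)\notin[N_j/2,2N_j]\}.$$

By Chernoff's bound this is finite for $\theta$ close to $1$. □

### A.9. Proofs of Corollaries 5 and 6

If $\kappa_r=0$ on $R$, divide (2.1) by $t^2$ and let $t\to\infty$. All cumulants of order at least $3$ vanish. The Gaussian law is determined by its moments, which proves Corollary 5(i).

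For (ii), apply Theorem 4 with $\sqrt\theta$ in place of $\theta$ and with $t=\Delta/\theta$. The right side is at most $Ct^2$, which gives the cumulant bound. Taking $\theta=2$, we get for real $|v|\le c\Delta$

$$|\log\varphi(v)+v^2/2|\le C|v|^3/\Delta\le v^2/4.$$

Hence $|\varphi(v)-e^{-v^2/2}|\le C|v|^3e^{-v^2/4}/\Delta$ on that range. Esseen's inequality [7, XVI.3] bounds the Kolmogorov distance by a constant times

$$\int_{-T}^T\frac{|\varphi(v)-e^{-v^2/2}|}{|v|}\,dv+\frac1T.$$

Take $T=c\Delta$.

For Corollary 6, let $r\in R$ be even and write $m_r=\mathbb Ex^r\ge1$. The difference $m_r-\kappa_r$ is a fixed linear combination of products of at least two moments, whose orders are at least $2$ and add up to $r$. Hölder's inequality gives $\mathbb E|x|^j\le m_r^{(j-2)/(r-2)}$ for $2\le j\le r$. Therefore

$$m_r\le|\kappa_r|+C_r\,m_r^{(r-4)/(r-2)}.$$

So $m_r$ is bounded along the sequence. Since $E$ is infinite, every moment is bounded. The sequence is thus tight, and moments converge along convergent subsequences. Every limit law is standard Gaussian by Corollary 5(i). □

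### A.10. Proofs of Theorems 10 and 11

Fix $r\ge3$ and write $\kappa^{(j)}=\kappa_r(x_j)$. By multilinearity and the Cauchy–Schwarz inequality,

$$\kappa_r(z_i)^2=\Big(\sum_j\kappa^{(j)}Q_{ij}^r\Big)^2\le\sum_j(\kappa^{(j)})^2Q_{ij}^{2r-2}.$$

Summing over $i$ gives

$$\sum_j(\kappa^{(j)})^2\big(1-\max_iQ_{ij}^2\big)\le\Omega_r-\psi_r(z). \tag{A.14}$$

In particular $\Psi_R(z)\le\Psi_R(x)$. Clearly (iii) implies (i) and (ii).

Let $x_j$ be non-Gaussian. By Corollary 5(i), choose $r\in R$ with $\kappa^{(j)}\ne0$. Under (ii), inequality (A.14) shows that column $j$ of $Q$ is a signed coordinate vector.

Under (i), choose $i$ with $Q_{ij}\ne0$. The vector $(\kappa^{(l)}Q_{il}^{r-1})_l$ is orthogonal to all rows of $Q$ other than row $i$, so it equals $K$ times row $i$ for some $K$. Thus $\kappa^{(l)}Q_{il}^{r-2}=K$ whenever $Q_{il}\ne0$, and taking $l=j$ shows $K\ne0$. The second cumulant in (i) equals

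$$K\sum_{l:\,Q_{il}\ne0}Q_{kl}^2,$$

so $Q_{kj}=0$ for all $k\ne i$.

In both cases all columns but at most one are signed coordinate vectors, and orthogonality gives (iii).

By Corollary 6, there are a finite set $R_0\subset R$ and $c>0$ such that $\sum_{r\in R_0}\kappa_r^2\ge c$ for every standardized law at Kolmogorov distance at least $\varepsilon$ from the Gaussian. Otherwise a sequence of such laws would have $\kappa_r\to0$ for every $r\in R$, and would converge to the Gaussian. Summing (A.14) over $R_0$ proves Theorem 11. □
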